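\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\def\B{\mathbb{B}}\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\Sp{\mathbb{S}}
\def\cE{\mathcal{E}}\def\cG{\mathcal{G}}\def\cV{\mathcal{V}}
\def\bc{\mathbf{c}}\def\be{\mathbf{e}}\def\bp{\mathbf{p}}\def\bq{\mathbf{q}}
\def\br{\mathbf{r}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}\def\bzero{\mathbf{0}}\def\btheta{\boldsymbol{\theta}}
\def\ve{\varepsilon}\def\hg{\widehat g}\def\hnu{\widehat\nu}

\title{Worst-case risk of two-layer neural networks:\\ How little weight decay is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
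Wang and Lin proved that two-layer ReLU networks fitted with a suitable amount of weight decay generalize under every input distribution on the unit ball, with no truncation of the output. We ask how far their penalty can be lowered. When the dimension $d$ is at least logarithmic in the sample size $n$, we determine the worst-case prediction risk as a function of the width $m$ and the penalty $\lambda$, up to logarithmic factors. It is $1/m+\lambda$ above $\lambda=n^{-1/2}$. Below that level it is $\cE+\cE^2/(n\lambda^2)$, where $\cE=1/m+\min(1,md/n)$ is the classical bias--variance bound. The extra term comes from extrapolation to inputs absent from the sample. Thus the least penalty that preserves the classical bound is $\sqrt{\cE/n}$, and at no fixed penalty does the worst-case risk descend a second time. In fixed dimension $d\ge3$, our bounds on the squared error match up to logarithms and a factor $m^{O(1/d)}$. For the absolute error we find the exact exponents at all widths from the optimal one upward. The lower bounds hold for every global minimizer.
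\end{abstract}

\section{Introduction}
A neural network fitted with weight decay has two tuning parameters, its width and its penalty. Statistical guarantees usually cover a single curve in the plane of these parameters, and they often apply only after the fitted function has been truncated. They say little about an untruncated network with a small penalty.

Consider the regression model
\begin{equation}\label{eq:model}
y_i=f^*(\bx_i)+\ve_i,\qquad i=1,\dots,n,
\end{equation}
where the $\bx_i$ are drawn from an arbitrary distribution $\mu$ on the unit ball of $\R^d$, the noise is Gaussian, and $f^*$ is an infinite-width ReLU network of bounded norm. With $\sigma(z)=\max(z,0)$ and $\bw_k=(\bv_k,b_k)$, let
\[
g(\bx;\btheta)=\sum_{k=1}^ma_k\sigma(\bv_k^T\bx+b_k),\qquad \nu(\btheta)=\sum_{k=1}^m|a_k||\bw_k|.
\]
We study $\hg=g(\cdot;\widehat\btheta)$, where $\widehat\btheta$ is a global minimizer of
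\begin{equation}\label{eq:J}
J_n(\btheta)=\frac1{2n}\sum_{i=1}^n\bigl(y_i-g(\bx_i;\btheta)\bigr)^2+\lambda\nu(\btheta).
\end{equation}
This is equivalent to ordinary weight decay on both layers \citep[Proposition 1]{WL}.

\citet[Theorem 4]{WL} bound the prediction error of $\hg$ by $m^{-(d+3)/d}+md\log n/n$, using a penalty of the same order as this bound. For wide networks they use $\lambda\asymp\sqrt{d\log n/n}$. A feature of their theory is that the penalty alone controls the estimator: neither the weights nor the output are assumed bounded. This raises two questions.
\begin{itemize}
\item How small can the penalty be before these guarantees fail?
\item What is the risk below that point, and does it show double descent in the width?
\end{itemize}

Our main result (Theorem \ref{thm:high}) answers both when $d\ge\log_2n+3$. Let $\cE=1/m+\min(1,md/n)$. Up to powers of $\log n$, in the risk and in the location of the transition, the worst-case risk is
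\begin{equation}\label{eq:main}
\frac1m+\lambda\quad\text{if }\lambda>n^{-1/2},\qquad\qquad
\cE+\frac{\cE^2}{n\lambda^2}\quad\text{if }\lambda<n^{-1/2}.
\end{equation}
So the penalty in the underparametrized bound can be lowered from $\cE$ to $\sqrt{\cE/n}$, and no further. The penalty for wide networks can be lowered to $n^{-1/2}$, and no further. Theorems \ref{thm:fixed} and \ref{thm:abs} treat fixed dimension.

The last term in \eqref{eq:main} has a simple origin. A minimizer will spend norm $\cE/\lambda$ to reduce the training error by $\cE$, and a network of norm $\nu$ can hide a squared error $\nu^2/n$ from $n$ observations. This gives the upper bound. The main work is to show that a minimizer really does hide that much, although the penalty favors networks of small norm and the noise has random signs. We do this with two constructions, one for each term of $\cE$.

\subsection{Related work}
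Rates over variation spaces were obtained by \citet{Bach} and \citet{PN} for norm-constrained estimators. \citet{YZ} showed that sufficiently wide penalized networks attain the minimax rate $n^{-(d+3)/(2d+3)}$, up to a logarithm, with a penalty of the same order. Their estimator is truncated, as are those of \citet{EMW} and \citet{LLS}. Bounds for truncated least squares \citep{GKKW} have no counterpart of the last term in \eqref{eq:main}. Our upper bounds use standard tools, chiefly the optimistic rates of \citet{SST}.

Minimax lower bounds cannot detect a badly chosen penalty. Among lower bounds for particular estimators, \citet{Bellec} shows that a lasso with too small a penalty has large in-sample error. \citet{Yu} attributes the rising part of risk curves like that of \citet{WL} to shrinkage, and leaves very small penalties aside. \citet{Gir} derive scaling laws in width and penalty for quadratic networks.

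The closest mechanism to ours is that of \citet{JVS}. They show that univariate minimum-norm ReLU interpolants overfit catastrophically in squared loss, because nearby inputs with different noise force steep slopes. Our first construction starts from this idea. It has to work at a positive penalty and a limited width, with neurons that are active at many inputs at once. Rare inputs of high leverage are a known obstacle for linear least squares \citep{VZ}. That $N$ labels can be fitted with total weight about $\sqrt N$ is known from \citet{BELM}; we need a version that also prescribes slopes. We know of no earlier matching bounds for \eqref{eq:J} over the range of widths and penalties considered here.

\subsection{Organization of the paper}
Section \ref{sec:prelim} fixes the setting and lists the known results that we use. Section \ref{sec:mech} describes the two constructions. Section \ref{sec:main} states the risk bounds and their consequences, and Section \ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

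\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\B^d$ for the unit ball of $\R^d$, and $\Sp^{d}$ for the unit sphere of $\R^{d+1}$. For functions, $\|\cdot\|_p$ is the $L_p(\mu)$-norm, while $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ refer to the empirical measure $\mu_n$. Put $L=\log n$. The relation $A\lesssim B$ means $A\le CL^CB$, and $A\approx B$ means $A\lesssim B\lesssim A$. Throughout, $0<\lambda\le1$ and $n\ge n_0$. The constants $c,C,n_0$ are absolute, except in statements about fixed dimension, where they may depend on it. We abbreviate $\nu(\widehat\btheta)$ to $\hnu$.

\subsection{The target class and assumptions}
Following \citet{WL}, let $\cG_1$ consist of the functions on $\B^d$ of the form
\[
f(\bx)=\int\bigl(\sigma(\bv^T\bx+b)-\sigma(b)\bigr)\,d\alpha(\bv,b),\qquad\int|\bv|\,d|\alpha|\le1.
\]
We adopt their conditions, with the radius and the noise level normalized to one:
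\begin{itemize}
\item[(C1)] $f^*\in\cG_1$;
\item[(C2)] the $\bx_i$ are independent with a common law $\mu$ on $\B^d$;
\item[(C3)] the $\ve_i$ are independent $N(0,1)$ variables, independent of the inputs.
\end{itemize}
The \emph{worst-case risk} is
\[
R_n(m,\lambda)=\sup\E\|\hg-f^*\|_2^2,
\]
with the supremum over $\mu$, $f^*$, and measurable choices of the minimizer. Define $R^{(1)}_n(m,\lambda)$ in the same way with $\|\hg-f^*\|_1^2$. The choice of minimizer plays no role in our lower bounds: each holds, with probability at least $1/2$, for all minimizers at once.

Let $\|h\|_\cV$ be the least total variation of a measure $\alpha$ on $\Sp^d$ such that $h(\bx)=\int\sigma(\bv^T\bx+b)\,d\alpha$ on $\B^d$. Then $|h|\le\sqrt2\|h\|_\cV$ on $\B^d$. A network satisfies $\|g(\cdot;\btheta)\|_\cV\le\nu(\btheta)$ and is $\nu(\btheta)$-Lipschitz on $\R^d$. If $h(\bzero)=0$ and $\|h\|_\cV\le1$, then $h\in\cG_1$. Conversely, $\|f\|_\cV\le3$ on $\cG_1$. Indeed, for $|\bv|=1$ the integrand defining $f$ has norm at most $1+\sqrt2$ if $|b|\le1$, and it equals $\bv^T\bx$ or $0$ otherwise.

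\subsection{Approximation and deviation bounds}
We use five known facts.
\begin{itemize}
\item[(F1)] Let $\|f\|_\cV\le1$. For every probability measure $P$ on $\B^d$, some network of width $m$ with $\nu\le1$ has squared $L_2(P)$-error at most $2/m$ \citep{Barron}. Some network of width $m$ with $\nu\le1$ has uniform error at most $C_dm^{-(d+3)/(2d)}$ (\citealp{Bach,Siegel}; see \citealp[Section 2]{YZ}).

\item[(F2)] With probability at least $1-n^{-10}$, every $h$ satisfies
\[
\|h\|_2^2\le2\|h\|_n^2+CL^3\|h\|_\cV^2/n.
\]
This is Theorem 1 of \citet{SST} for the squared loss and the unit ball of $\|\cdot\|_\cV$, whose Rademacher complexity is at most $2\sqrt{2/n}$ by contraction.

\item[(F3)] For any fixed inputs in $\B^d$ and $0<t\le1$, let $W(t)=\sup\{\langle\ve,h\rangle_n:\|h\|_\cV\le1,\ \|h\|_n\le t\}$. Then $\E W(t)\le C_dt^{3/(d+3)}\sqrt{\log(n/t)/n}$ \citep[Section 3.1]{YZ}.

\item[(F4)] Suppose a class of sets has at most $S$ traces on any $2n$ points. With probability at least $1-\delta$, all its members satisfy $\mu(A)\le2\mu_n(A)+4\log(4S/\delta)/n$. This is the relative deviation bound of Vapnik and Chervonenkis \citep[Section 5]{BBL}.

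\item[(F5)] By Sauer's lemma, half-spaces have at most $(N+1)^{D+1}$ traces on $N$ points in a $D$-dimensional space. Fixing the activation patterns shows that the value vectors of width-$m$ networks on these points lie in a union of at most $(N+1)^{m(D+1)}$ subspaces, each of dimension at most $m(D+1)$.
\end{itemize}

\section{Two sources of extrapolation error}\label{sec:mech}
In this section we build distributions under which a minimizer must have steep slopes at the training inputs and must keep those slopes until it reaches unseen inputs.

\subsection{Segment systems}
Both constructions need many sites at which values and slopes can be prescribed cheaply.

\begin{definition}\label{def:sys}
Let $U_1,\dots,U_s$ be mutually orthogonal $D$-dimensional subspaces of $\R^d$, called blocks, and let $\be_l\in U_l$ have length $\ell$. A \emph{segment system} consists of $N=sN_0$ disjoint segments in $\B^d/20$, with $N_0$ in each block. Those in $U_l$ have the form $\bx_j(z)=\bc_j+z\be_l$, $0\le z\le1$. The system has \emph{crossing bound} $K\le N_0$, \emph{cost} $\kappa$, and \emph{width} $m_*$ if the following hold.
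\begin{itemize}
\item[(i)] A hyperplane of $U_l$ not parallel to $\be_l$ meets at most $K$ segments of that block.
\item[(ii)] For all $\alpha,\beta\in\R^N$ there is a function $F$ with
\[
F(\bx_j(z))=\alpha_j+\beta_jz,\qquad F(\bzero)=0,\qquad\|F\|_\cV\le\kappa(|\alpha|+|\beta|).
\]
On any $3N$ points of the segments, $F$ agrees with a network of width at most $m_*$ with $\nu\le\kappa(|\alpha|+|\beta|)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:sys}
\emph{(a) Cube system.} If $k\ge1$ and $s(k+2)\le d$, there is a system with $s$ blocks, $D=k+2$, $N_0=K=2^k$, $m_*=4(k+1)2^k$, $\kappa\le Ck^{5/2}$, and $\kappa\ell\le Ck^2$.

\emph{(b) Grid system.} If $2\le D\le d$ and $q\ge1$, there is a system with one block, $N=q^D$, $m_*=3N+1$, $\ell\asymp1/q$, $K\asymp q^{D-1}$, and $\kappa\asymp q^{3/2}$. The implied constants depend only on $D$.
\end{lemma}

The width of the cube system does not depend on the number of blocks. This is how the factor $d$ in $md/n$ arises.

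\subsection{Slopes forced by noise}
On each segment we place two heavy points very close together, and a third point of mass about $1/n$ at relative distance $\rho$. The noise difference across the close pair forces a steep slope. To avoid a large value at the third point, the network would have to bend before reaching it. We stagger the points so that no hyperplane passes near many of them. Bending at most sites then costs more norm than a minimizer can have.

\begin{proposition}\label{prop:noise}
There is an absolute constant $c_0>0$ with the following property. Suppose a segment system has $m_*\le m$ and $N\le n/L^2$, and that $\rho\in(0,1/2]$ satisfies
\begin{equation}\label{eq:cond}
DL\le K\rho\le\frac{c_0N_0}{\kappa^2\ell^2DL},\qquad\lambda\le\frac{c_0\rho}{\kappa\sqrt n}.
\end{equation}
Put $\tau^2=N/n$. There is a distribution $\mu$ such that, for $f^*=0$ and with probability at least $1/2$, every minimizer satisfies
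\[
\|\hg\|_2^2\ge c\Bigl(\tau^2+\frac{\rho^2}{\kappa^2}\frac{\tau^4}{n\lambda^2}\Bigr),\qquad
\|\hg\|_1^2\ge\frac cL\Bigl(\tau^2+\frac{\rho^2}{\kappa^2}\frac{\tau^6}{n\lambda^2}\Bigr).
\]
\end{proposition}

\subsection{Slopes forced by lack of width}
Now take a target that $m$ neurons cannot approximate, and record its values, at a tiny scale, in one further input coordinate. A single neuron with a huge weight can read them off. A minimizer must use this shortcut, and it then makes a large error at a rare input where that coordinate is not tiny.

\begin{proposition}\label{prop:width}
There is an absolute constant $C_0$ with the following property. Take a system with one block, $N\ge2$, and $N\ge C_0mD\log N$. Put $a^2=1/(\kappa^2N)$.
\begin{itemize}
\item[(a)] For some $\mu$ and $f^*\in\cG_1$, every network $g$ of width $m$ has $\|g-f^*\|_2^2\ge a^2/2$.
\item[(b)] Suppose also that $D<d$, $a^2\ge NL^2/n$, and $\lambda\le n^{-1/2}$. For some $\mu$ and $f^*\in\cG_1$, with probability at least $1/2$, every minimizer has $\|\hg-f^*\|_2^2\ge ca^4/(n\lambda^2)$.
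\end{itemize}
\end{proposition}

Each proof uses optimality only once, in a comparison with an explicit network. The conclusions therefore hold for any network whose objective value is no larger than that of the explicit one.

\section{Main results}\label{sec:main}
\subsection{The risk in logarithmic and higher dimensions}

\begin{theorem}\label{thm:high}
Assume (C1)--(C3), $d\ge\log_2n+3$, and $m\ge1$. Let $\cE=1/m+\min(1,md/n)$.
\begin{itemize}
\item[(a)] If $\lambda\ge n^{-1/2}L$, then $R_n(m,\lambda)\approx1/m+\lambda$.
\item[(b)] If $\lambda\le n^{-1/2}L^{-9}$, then $R_n(m,\lambda)\approx\cE+\cE^2/(n\lambda^2)$.
\end{itemize}
Between these ranges, the lower bound in (a) and the upper bound in (b) hold. All constants, including the powers of $L$, are absolute.
\end{theorem}

For $md\le n$, the rate displayed in Theorem 4 of \citet{WL} is $\cE$, up to logarithms. By Theorem \ref{thm:high}, it holds uniformly in $\mu$ exactly when
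\[
\frac1{\sqrt{mn}}+\frac{\sqrt{md}}n\ \lesssim\ \lambda\ \lesssim\ \frac1m+\frac{md}n.
\]
Their penalty is thus the largest admissible one, and the left side is the smallest.

For $m\ge\max(\sqrt n,n/d)$, the transition is abrupt. At $\lambda=n^{-1/2}L$ the risk is about $n^{-1/2}$. After the penalty is reduced by a power of $\log n$, the risk no longer tends to zero, and from there it grows like $1/(n\lambda^2)$.

\subsection{The risk in fixed dimension}
For fixed $d$ the transition at $n^{-1/2}$ spreads over a polynomial range. Define
\[
\bar m=\min(m,n),\qquad N_\lambda=\min\{\bar m,(n\lambda^2)^{-d/3}\},\qquad\cE_d=m^{-(d+3)/d}+\lambda+\frac{N_\lambda}n.
\]
Let $m_0=n^{d/(2d+3)}$, the width that balances $m^{-(d+3)/d}$ and $m/n$.

\begin{theorem}\label{thm:fixed}
Assume (C1)--(C3) and fix $d\ge3$. For all $m$ and $\lambda$,
\[
\cE_d+\bar m^{-3/(d-2)}\frac{\cE_d^2}{n\lambda^2}\ \lesssim\ R_n(m,\lambda)\ \lesssim\ \cE_d+\frac{\cE_d^2}{n\lambda^2}.
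\]
If $m\ge m_0$, the exponent $3/(d-2)$ can be replaced by $3/d$.
\end{theorem}

The two sides match whenever $n\lambda^2\ge\cE_d$. This covers the tuning in Theorem 5 of \citet{WL}, so their bound is sharp, up to logarithms, for that tuning. For $m_0\le m\le n$, the least penalty that preserves the bound $m/n$ lies between $m^{1/2-3/(2d)}/n$ and $m^{1/2}/n$. We do not close this gap for the squared error. For the absolute error there is no gap, and the factor $\bar m^{-3/d}$ is really present.

\begin{theorem}\label{thm:abs}
Assume (C1)--(C3) and fix $d\ge3$. For all $m\ge m_0$ and all $\lambda$,
\[
R_n^{(1)}(m,\lambda)\approx\cE_d+\frac{\bar m^{1-3/d}}n\cdot\frac{\cE_d^2}{n\lambda^2}.
\]
\end{theorem}

\section{Discussion}\label{sec:disc}
The results delimit the range in which a penalty can replace truncation. We close with two consequences and the main limitations.

\paragraph*{Double descent.}
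The expression in Theorem \ref{thm:high}(a) decreases in $m$. The one in (b) increases with $\cE$, which is within a factor of two of $\max\{1/m,\min(1,md/n)\}$. This last quantity falls, rises, and then stays constant. Hence in neither range does the worst-case risk descend a second time by more than logarithmic factors. In (b) it reaches $1/(n\lambda^2)$ at the interpolation threshold $md=n$ and remains there.

\paragraph*{Comparison with ridge regression.}
For ridge regression with features of norm at most one, the usual bias--variance bound holds for every input distribution up to a factor $(1+1/(n\lambda))^2$ \citep{MR}. So $\lambda=1/n$ suffices in every dimension. For a network, $\lambda=1/n$ gives the posterior mode under standard normal priors on the weights. Since $\cE\ge\min(1,\sqrt{d/n})$, Theorem \ref{thm:high} gives $R_n(m,1/n)\gtrsim\min(n,d)$ at \emph{every} width.

\paragraph*{Limitations.}
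Our hard distributions are discrete and depend on $n$, $m$, and $\lambda$. They limit distribution-free guarantees, and they say nothing about a particular law such as the uniform one. We have not optimized the logarithms. The gap in Theorem \ref{thm:fixed} remains open. For $m\ge m_0$ it turns on whether the error caused by noise, which our construction spreads over many unseen inputs, can be concentrated on a few.

\appendix
\section{Proofs for Section \ref{sec:mech}}
For a discrete design, let $\bar y(\bx)$ be the average response at a sampled point $\bx$. Up to a term that does not depend on $\btheta$,
\begin{equation}\label{eq:means}
J_n(\btheta)=\tfrac12\|g(\cdot;\btheta)-\bar y\|_n^2+\lambda\nu(\btheta).
\end{equation}
Given the inputs, the contribution of any $r$ distinct sampled points to $n\|\bar y-f^*\|_n^2$ has the $\chi^2_r$ law.

\begin{proof}[Proof of Lemma \ref{lem:sys}]
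(a) Give each block its own $k+2$ coordinates and put $R=20\sqrt{k+2}$. In each block take the segments $(\bu,z,1)/R$ with $\bu\in\{0,1\}^k$. Thus $\ell=1/R$, and (i) is trivial. In block $l$, expand the prescribed values in the Walsh basis:
\[
\alpha(\bu)+\beta(\bu)z=\sum_{A\subset\{1,\dots,k\}}(\widehat\alpha_{l,A}+\widehat\beta_{l,A}z)(-1)^{\sum_{i\in A}u_i}.
\]
Define $T_{l,A}(2i+z)=(-1)^i(\widehat\alpha_{l,A}+\widehat\beta_{l,A}z)$ for $0\le i\le k$ and $0\le z\le1$. Put $T_{l,A}=0$ on $(-\infty,-1]$ and interpolate linearly across the remaining unit intervals. The term indexed by $A$ equals $T_{l,A}(2\sum_{i\in A}u_i+z)$. On $[-1,2k+1]$,
\[
T_{l,A}(t)=\sum_{i=-1}^{2k}c_{l,A,i}\,\sigma(t-i),\qquad|c_{l,A,i}|\le4(|\widehat\alpha_{l,A}|+|\widehat\beta_{l,A}|),
\]
because the coefficients are second differences of $T_{l,A}$.

For each $A$, $i$, and sign $\pm$, take one neuron with outer weight $\pm1$ and zero bias. Its inner weight in block $l$ is $\sigma(\pm c_{l,A,i})R\,(2\cdot\mathbf 1_A,1,-i)$. An input in block $l$ sees only these coordinates, so the resulting network $F$ has the prescribed values. It has width $4(k+1)2^k$ and vanishes at the origin. Since $|(2\cdot\mathbf 1_A,1,-i)|\le2k+1$,
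\[
\nu\le8R(2k+1)(2k+2)\sum_A\Bigl\{\Bigl(\sum_l\widehat\alpha_{l,A}^2\Bigr)^{1/2}+\Bigl(\sum_l\widehat\beta_{l,A}^2\Bigr)^{1/2}\Bigr\}.
\]
By the Cauchy--Schwarz inequality and Parseval's identity, the sum over $A$ is at most $|\alpha|+|\beta|$.

(b) Work in $\R^D$, and extend functions to $\R^d$ by ignoring the other coordinates. Put $\ell=1/(100q\sqrt D)$, let $\bc_j$ range over $4\ell\{1,\dots,q\}^D$, and let the segments point along the first axis. The cubes $\bc_j+\ell(-2,2)^D$ are disjoint and avoid the origin. A hyperplane meets $O(q^{D-1})$ of them, which gives (i).

Fix smooth $\varphi_0,\varphi_1$ with compact support in $(-2,2)^D$ that equal $1$ and $z$, respectively, at $(z,0,\dots,0)$ for $0\le z\le1$. Set
\[
F(\bx)=\sum_j(\alpha_j\varphi_0+\beta_j\varphi_1)\bigl((\bx-\bc_j)/\ell\bigr).
\]
The Sobolev norms satisfy $\|F\|_{H^r}\le C\ell^{D/2-r}(|\alpha|+|\beta|)$ for integers $r\ge0$, and hence for real $r\ge0$ by interpolation. It remains to show that $\|F\|_\cV\le C\|F\|_{H^{(D+3)/2}}$. This embedding is known \citep{MSX}, and we recall the argument.

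Fourier inversion in polar coordinates gives $F(\bx)=\int_{\Sp^{D-1}}G_\bv(\bv^T\bx)\,d\bv$, where $\widehat G_\bv(r)=c_D|r|^{D-1}\widehat F(r\bv)$. By Plancherel's identity, $\int\|G_\bv\|_{H^2(\R)}^2\,d\bv\le C\|F\|^2_{H^{(D+3)/2}}$. For $|t|\le1$,
\[
G(t)=G(-1)+G'(-1)\sigma(t+1)+\int_{-1}^1G''(b)\sigma(t-b)\,db,
\]
so $\|G_\bv(\bv^T\cdot)\|_\cV\le C\|G_\bv\|_{H^2(\R)}$. Integrating over $\bv$ proves the embedding. The width $3N+1$ follows from Carath\'eodory's theorem in $\R^{3N}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
\emph{Step 1: staggering the points.} Let $H$ be a hyperplane of $U_l$ not parallel to $\be_l$. For $j$ in block $l$, let $\zeta_j(H)$ be the real number with $\bc_j+\zeta_j(H)\be_l\in H$. We claim that there are $z_j\in[0,1/2]$ such that, in every block and for every such $H$,
\begin{equation}\label{eq:slab}
\#\{j:z_j\le\zeta_j(H)<z_j+\rho\}\le12K\rho.
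\end{equation}
Treat each block separately. Draw the $z_j$ independently and uniformly from $\rho\mathbb Z\cap[0,1/2]$, a set of size $Q\in[1/(2\rho),1/\rho]$. For fixed $H$, only the at most $K$ indices with $\zeta_j(H)\in[0,1]$ can be counted, each with probability at most $2\rho$. By Chernoff's bound, \eqref{eq:slab} fails with probability at most $2^{-12K\rho}\le n^{-8D}$.

The count depends on $H$ only through the trace of a half-space on the points $\bc_j+i\rho\be_l$, $0\le i\le Q$. As $Q\le K\le N_0$, there are fewer than $n^2$ such points, and by (F5) at most $n^{4D}$ traces. A union bound proves the claim.

\emph{Step 2: the distribution.} Let $\delta=10^{-3}$ and $\gamma=\kappa\lambda\sqrt n/\delta$. If $c_0<\delta$, then $\gamma<\rho$. Put
\[
\bp_j=\bx_j(z_j),\qquad\bq_j=\bx_j(z_j+\gamma),\qquad\br_j=\bx_j(z_j+\rho).
\]
Give each $\br_j$ mass $\delta/n$. Divide the rest equally among the $\bp_j$ and $\bq_j$, so that each has mass between $1/(3N)$ and $1/(2N)$.

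Call $j$ \emph{spoiled} if $\br_j$ is sampled. We have $L\le N\le n/L^2$. So, with probability tending to one, each $\bp_j$ and $\bq_j$ is sampled between $n/(4N)$ and $n/N$ times, and at most $2\delta N$ indices are spoiled. Condition on such inputs. The variables $\bar y(\bp_j)$ and $\bar y(\bq_j)$ are independent centered Gaussians with variances in $[\tau^2,4\tau^2]$. Let $\eta_j=\bar y(\bq_j)-\bar y(\bp_j)$. With probability tending to one, the following hold.
\begin{itemize}
\item[(E1)] $N\tau^2\le|\eta|^2\le16N\tau^2$, $\sum_j\bar y(\bp_j)^2\le16N\tau^2$, and $\max_j|\eta_j|\le C\tau\sqrt L$.
\item[(E2)] The spoiled segments contribute at most $7\delta\tau^2$ to $\|\bar y\|_n^2$.
\item[(E3)] $|\sum_{j\in T}\eta_j|\le C\tau\sqrt{K\rho DL}$ whenever $T$ has at most $12K\rho$ elements and is cut out from the $\bp_j$ of one block by two half-spaces.
\end{itemize}
Here (E1) and (E2) follow from Gaussian and $\chi^2$ tail bounds. For (E3), take a union bound over at most $s(N_0+1)^{2D+2}\le n^{5D}$ sets. All these probabilities converge uniformly over the systems allowed.

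\emph{Step 3: a minimizer fits the close pairs.} For unspoiled $j$, set $\beta_j=\eta_j/\gamma$ and $\alpha_j=\bar y(\bp_j)-z_j\beta_j$. For spoiled $j$, set both to zero. By (E1) and $\gamma\le1/2$, we have $|\alpha|+|\beta|\le8\tau\sqrt N/\gamma$. Definition \ref{def:sys} gives a network of width at most $m$ with
\[
\lambda\nu\le8\lambda\kappa\tau\sqrt N/\gamma=8\delta\tau^2.
\]
At the sampled points, it equals $\bar y$ on unspoiled segments and zero on spoiled ones. By \eqref{eq:means} and (E2), every minimizer satisfies
\begin{equation}\label{eq:fit}
\tfrac12\|\hg-\bar y\|_n^2+\lambda\hnu\le12\delta\tau^2.
\end{equation}
Put $u_j=\hg(\bq_j)-\hg(\bp_j)$ and $u_j'=\hg(\br_j)-\hg(\bp_j)$. Each heavy point has empirical mass at least $1/(4N)$, so $|u-\eta|^2\le192\delta N\tau^2\le|\eta|^2/4$. Hence
\begin{equation}\label{eq:u}
\eta^Tu\ge N\tau^2/2.
\end{equation}

\emph{Step 4: a minimizer cannot bend.} Define the linear functional
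\[
\Lambda(g)=\sum_j\eta_j\Bigl\{\frac{g(\bq_j)-g(\bp_j)}\gamma-\frac{g(\br_j)-g(\bp_j)}\rho\Bigr\}.
\]
Take $g(\bx)=\sigma(\bv^T\bx+b)$ and $j$ in block $l$. If $\bv^T\be_l=0$, the term in braces vanishes. Otherwise, let $H$ be the zero set of $\bv^T\bx+b$ in $U_l$. Then $g(\bx_j(z))$ differs from $|\bv^T\be_l|\sigma(z-\zeta_j(H))$ by an affine function of $z$. The term in braces is therefore
\[
-|\bv^T\be_l|\int_0^1I\{\gamma t\le\zeta_j(H)-z_j<\rho t\}\,dt.
\]
Since $\zeta_j(H)-z_j$ is an affine function of $\bp_j$, the indices selected for each $t$ are cut out by two half-spaces. There are at most $12K\rho$ of them, by \eqref{eq:slab} for $H-\gamma t\be_l$. Also, $\sum_l|\bv^T\be_l|\le\ell\sqrt s\,|\bv|$. So (E3) and \eqref{eq:cond} give
\[
|\Lambda(g)|\le C\tau\ell\sqrt{sK\rho DL}\,|\bv|\le C\sqrt{c_0}\,\tau\sqrt N|\bv|/\kappa.
\]
By \eqref{eq:fit}, $\hnu\le12\kappa\sqrt n\,\tau^2/\gamma$. Summing over the neurons of $\hg$ and using $\tau\sqrt{nN}=N$, we get
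\[
|\Lambda(\hg)|\le12C\sqrt{c_0}\,N\tau^2/\gamma\le N\tau^2/(4\gamma)
\]
for small enough $c_0$. Since $\Lambda(\hg)=\eta^Tu/\gamma-\eta^Tu'/\rho$, \eqref{eq:u} yields
\begin{equation}\label{eq:uprime}
\eta^Tu'\ge\rho N\tau^2/(4\gamma).
\end{equation}

\emph{Step 5: conclusion.} From the masses of the points, $\|\hg\|_2^2$ is at least $|u|^2/(6N)$ and at least $\delta|u'|^2/(2n)$. Likewise, $\|\hg\|_1$ is at least $\sum_j|u_j|/(3N)$ and at least $\delta\sum_j|u_j'|/n$. Apply H\"older's inequality to \eqref{eq:u} and \eqref{eq:uprime}, using the bounds on $|\eta|$ and $\max_j|\eta_j|$ in (E1). This gives
\[
\|\hg\|_2^2\ge c(\tau^2+\rho^2\tau^4/\gamma^2),\qquad\|\hg\|_1\ge cL^{-1/2}(\tau+\rho\tau^3/\gamma).
\]
Substituting the value of $\gamma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:width}]
Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ refer to the uniform measure on the $\bc_j$. We first find $\xi\in\{\pm1\}^N$ such that
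\begin{equation}\label{eq:hard}
|\langle\xi,g\rangle_N|\le\|g\|_N/100\quad\text{for every network $g$ of width $m$.}
\end{equation}
The unit sphere of each subspace in (F5) has a $1/2$-net of size at most $5^{m(D+1)}$. By Hoeffding's inequality, a random sign vector has inner product above $1/200$ with a given net point with probability at most $e^{-cN}$. For large $C_0$, a union bound gives \eqref{eq:hard}.

(a) Definition \ref{def:sys} gives $f^*\in\cG_1$ with $f^*(\bc_j)=a\xi_j$. In particular, $a\le1$. Let $\mu$ be uniform on the $\bc_j$. By \eqref{eq:hard}, $\|g-f^*\|_2^2\ge\|g\|_N^2-a\|g\|_N/50+a^2\ge a^2/2$.

(b) Put $\omega_j=(1+\xi_j)/2$. Applying \eqref{eq:hard} to a constant shows that the mean $\bar\omega$ of the $\omega_j$ is at least $0.495$. Take $f^*\in\cG_1$ with $f^*(\bc_j)=a\omega_j$. By composing with the orthogonal projection onto the block, we may assume that $f^*$ depends only on that projection. Let $\be$ be a unit vector orthogonal to the block, so that $f^*(\pm\be)=0$. Set
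\[
\delta=10^{-6},\qquad\gamma=\frac\lambda{\delta a},\qquad S=\frac a\gamma=\frac{\delta a^2}\lambda.
\]
Since $\lambda/a\le1/L$, we have $\gamma\le0.01$. Give each of $\pm\be$ mass $1/(10n)$, and divide the rest equally among the points $\bp_j=\bc_j+\gamma\omega_j\be$.

With probability at least $4/5$, neither of $\pm\be$ is sampled. Since $N\le n/L^2$, each $\bp_j$ is sampled at least $n/(2N)$ times with probability tending to one. Given these events, Markov's inequality gives $\|\bar y-f^*\|_n^2\le10N/n\le\delta^2a^2$ with probability at least $9/10$. We work on the intersection, which has probability at least $1/2$.

The single neuron $S\sigma(\be^T\bx)$ equals $f^*$ at every $\bp_j$. By \eqref{eq:means},
\[
\tfrac12\|\hg-\bar y\|_n^2+\lambda\hnu\le\tfrac12\delta^2a^2+\delta a^2.
\]
It follows that $\hnu\le1.01S$ and $\|\hg-f^*\|_n\le3\sqrt\delta\,a$. Hence
\[
\Bigl\{\frac1N\sum_j\bigl(\hg(\bp_j)-a\omega_j\bigr)^2\Bigr\}^{1/2}\le0.01a,\qquad\frac1N\sum_j\xi_j\hg(\bp_j)\ge(\bar\omega-0.01)a.
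\]
Also $|\hg(\bp_j)-\hg(\bc_j)|\le\gamma\hnu\le1.01a$, so $\|\hg\|_N\le3a$. By \eqref{eq:hard}, $\langle\xi,\hg\rangle_N\le0.03a$. Subtracting gives
\[
\frac1N\sum_{j:\,\omega_j=1}\bigl(\hg(\bc_j+\gamma\be)-\hg(\bc_j)\bigr)\ge(\bar\omega-0.04)a\ge0.9\,\bar\omega a.
\]
So, for some $j$, the function $\phi(z)=\hg(\bc_j+z\be)$ has $\phi'(z_0)\ge0.9S$ at a point $z_0\in(0,\gamma)$ where no neuron has a kink.

When neuron $k$ is active it contributes $t_k=\widehat a_k\widehat\bv_k^T\be$ to $\phi'$, and $\sum_k|t_k|\le1.01S$. The positive $t_k$ of the neurons active at $z_0$ sum to at least $0.9S$. Hence all the negative $t_k$ together have absolute sum at most $0.11S$. A neuron active at $z_0$ is active at one or both of $z_0\pm z$. Therefore
\[
\phi'(z_0+z)+\phi'(z_0-z)\ge0.9S-0.22S=0.68S
\]
for almost every $z>0$. Integrating gives $\phi(z_0+1)-\phi(z_0-1)\ge0.68S$. Since $|\bc_j+z_0\be|\le0.06$ and $\hg$ is $1.01S$-Lipschitz, $\hg(\be)-\hg(-\be)\ge S/2$. Thus $\|\hg-f^*\|_2^2\ge S^2/(80n)$, as required.
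\end{proof}

\section{Proofs of the upper bounds}
\begin{proof}[Upper bounds in Theorems \ref{thm:high} and \ref{thm:fixed}]
Condition on the inputs. By (F1), there is a network $g^*$ of width $m$ with $\nu\le3$ and $\|g^*-f^*\|_n^2\le A$. In general we take $A=18/m$. For fixed $d$ we use the uniform approximant, with $A=Cm^{-(d+3)/d}$. Optimality gives
\[
\tfrac12\|\hg-f^*\|_n^2+\lambda\hnu\le\tfrac12A+3\lambda+\langle\ve,\hg-g^*\rangle_n.
\]
Suppose that every network $h$ of width $2m$ satisfies
\begin{equation}\label{eq:V}
\langle\ve,h\rangle_n\le\tfrac\lambda2\|h\|_\cV+\sqrt V\|h\|_n.
\end{equation}
For $h=\hg-g^*$ we have $\|h\|_\cV\le\hnu+3$ and $\|h\|_n\le\|\hg-f^*\|_n+\sqrt A$. With $\Delta=A+\lambda+V$, it follows that
\begin{equation}\label{eq:in}
\|\hg-f^*\|_n^2+\lambda(\hnu+3)\le C\Delta.
\end{equation}
On the event in (F2), this implies
\begin{equation}\label{eq:out}
\|\hg-f^*\|_2^2\le C\Delta+CL^3\Delta^2/(n\lambda^2).
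\end{equation}
Each of the following choices makes \eqref{eq:V} hold with probability at least $1-Cn^{-10}$.
\begin{itemize}
\item[(i)] $V=C\min(1,mdL/n)$. Use $\|\ve\|_n\le2$, or a union bound on the projections of $\ve$ onto the subspaces in (F5).

\item[(ii)] $V=0$, if $\lambda\ge n^{-1/2}L$. The variable $\sup_{\|h\|_\cV\le1}\langle\ve,h\rangle_n$ has mean at most $2\sqrt{2/n}$ by contraction, and it is $\sqrt{2/n}$-Lipschitz in $\ve$. So it is at most $C\sqrt{L/n}\le\lambda/2$ with the stated probability.

\item[(iii)] $V=C(L/n)(n\lambda^2/L)^{-d/3}$, for fixed $d\ge3$. For each $t\in[1/n,1]$, (F3) and Gaussian concentration give $W(t)\le C_1t^{3/(d+3)}\sqrt{L/n}$ with the stated probability, where $C_1\ge1$. By scaling, $\langle\ve,h\rangle_n\le W(t)\max(\|h\|_\cV,\|h\|_n/t)$. Define $t$ by $C_1t^{3/(d+3)}\sqrt{L/n}=\lambda/4$, so that $\lambda^2/t^2$ has the order claimed for $V$. If $t\in[1/n,1]$, then \eqref{eq:V} holds with $V=\lambda^2/t^2$. If $t>1$, then $W(1)\le\lambda/4$ and $V=0$ works. If $t<1/n$, then $\lambda^2/t^2\ge1$ and (i) suffices.
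\end{itemize}
For Theorem \ref{thm:high}(a), use (ii) and $n\lambda^2\ge1$. For $\lambda\le n^{-1/2}L$, use (i) and note that $\lambda\le L\cE$. For Theorem \ref{thm:fixed}, use the better of (i) and (iii), which gives $\Delta\lesssim\cE_d$.

It remains to handle the exceptional event. Comparison with the zero network always gives $\hnu\le\|y\|_n^2/(2\lambda)$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $Cn^{-5}\lambda^{-2}$ to the risk. This is absorbed by each of the claimed bounds, including that of Theorem \ref{thm:abs}, because $\cE,\cE_d\ge1/n$.
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{thm:abs}]
Consider the sets $\{|h|>u\}$, where $u>0$ and $h$ has width $j$. By (F5), and Sauer's lemma within each subspace, they have at most $n^{Cj}$ traces on $2n$ points. By (F4) and a union bound over $j\le n$, with probability at least $1-n^{-10}$,
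\begin{equation}\label{eq:VC}
\mu(|h|>u)\le2\mu_n(|h|>u)+CjL/n
\end{equation}
for all such $j$, $h$, and $u$. For $j>n$ the inequality is trivial.

Let $h=\hg-g^*$, $B=\hnu+3$, and $0<u\le\sqrt2B$. By (F1), $h$ is uniformly within $u/3$ of a network of width at most $C(B/u)^{2d/(d+3)}$. Apply \eqref{eq:VC} to that network at level $2u/3$, and also to $h$ itself. This gives
\[
\mu(|h|>u)\le2\mu_n(|h|>u/3)+\frac{CL}n\min\bigl\{\bar m,(B/u)^{2d/(d+3)}\bigr\}.
\]
Put $u_0=B\bar m^{-(d+3)/(2d)}$. Since $2d/(d+3)\ge1$, the minimum is at most $\bar m\min(1,u_0/u)$. Integrating over $0<u\le\sqrt2B$ yields
\[
\|h\|_1\le6\|h\|_n+CL^2B\bar m^{1/2-3/(2d)}/n.
\]
By \eqref{eq:in}, $\|h\|_n^2\lesssim\cE_d$ and $B\lesssim\cE_d/\lambda$. Finally, $\|g^*-f^*\|_1^2\le C\cE_d$.
\end{proof}

\section{Proofs of the lower bounds}
We first record the cost of shrinkage.

\begin{lemma}\label{lem:shrink}
If $\lambda\ge16/n$, there are $\mu$ and $f^*\in\cG_1$ such that, with probability at least $1/2$, every minimizer has $\|\hg-f^*\|_2^2\ge\|\hg-f^*\|_1^2\ge\lambda/64$.
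\end{lemma}

\begin{proof}
Let $\be$ be a unit vector, $t=\sqrt\lambda/2$, and $f^*(\bx)=\sigma(\be^T\bx)$. Let $\mu$ be uniform on $\{\bzero,t\be\}$. With probability at least $1/2$, $\|\bar y-f^*\|_n^2\le4/n\le\lambda/4$. Comparison with the zero network in \eqref{eq:means} then gives $\lambda\hnu\le\|\bar y\|_n^2/2\le t^2+\lambda/4=\lambda/2$. So $|\hg(t\be)-\hg(\bzero)|\le t/2$, while $f^*(t\be)-f^*(\bzero)=t$. Hence $\|\hg-f^*\|_1\ge t/4$.
\end{proof}

\begin{proof}[Lower bounds in Theorem \ref{thm:high}]
Suppose first that $m\le\sqrt n$. Take the cube system with one block and the least $k$ such that $2^k\ge mL^3$. Then $N\le n$, $D=k+2<d$, $N\ge C_0mD\log N$, and $a^2\ge c/(mL^8)$. Proposition \ref{prop:width}(a) gives $R_n\gtrsim1/m$.

If $\lambda\ge n^{-1/2}L^{-9}$, Lemma \ref{lem:shrink} gives $R_n\gtrsim\lambda$. In this range, $m>\sqrt n$ implies $1/m\lesssim\lambda$. This proves the lower bound in (a), and also between the two ranges.

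Now let $\lambda\le n^{-1/2}L^{-9}$ and write $\Psi(x)=x+x^2/(n\lambda^2)$. If $m\le\sqrt n/L^7$, the system above has $a^2\ge NL^2/n$. Both parts of Proposition \ref{prop:width} then apply, and
\begin{equation}\label{eq:low1}
R_n\gtrsim\Psi(1/m).
\end{equation}

If $m\ge L^{11}$, let $k$ be the largest integer with $4(k+1)2^k\le m$ and $2^k\le n/L^2$. Then $2^k\ge c\min(m/L,n/L^2)\ge L^9$. Take the cube system with
\[
s=\min\bigl\{\lfloor d/(k+2)\rfloor,\lfloor n/(2^kL^2)\rfloor\bigr\}\ge1
\]
blocks. It has $c\min(md,n)/L^2\le N\le n/L^2$, $D\le CL$, $\kappa\ell\le CL^2$, and $\kappa\le CL^{5/2}$. So \eqref{eq:cond} holds with $\rho=c'L^{-6}$ for a small absolute constant $c'$. Proposition \ref{prop:noise} gives
\begin{equation}\label{eq:low2}
R_n\gtrsim\Psi\bigl(\min(1,md/n)\bigr).
\end{equation}

If $m<L^{11}$, then $\cE\lesssim1/m$ and \eqref{eq:low1} suffices. If $m>\sqrt n/L^7$, then $\cE\lesssim\min(1,md/n)$ and \eqref{eq:low2} suffices. For the remaining widths both bounds hold. In every case $R_n\gtrsim\Psi(\cE)$.
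\end{proof}

\begin{proof}[Lower bounds in Theorems \ref{thm:fixed} and \ref{thm:abs}]
Suppose that $N_\lambda\ge n^{1/4}$. Take the grid system with $D=d$ and $q=\lfloor N_\lambda^{1/d}/L\rfloor$. Then $N\approx N_\lambda$, $3N+1\le m$, and $N\le n/L^2$. Moreover, $N/(\kappa^2\ell^2)\asymp K$ and $\kappa^2n\lambda^2\le CL^{-3}$. So \eqref{eq:cond} holds with $\rho=c'/L$. Proposition \ref{prop:noise} gives
\begin{equation}\label{eq:low3}
R_n\gtrsim\frac{N_\lambda}n+N_\lambda^{-3/d}\frac{(N_\lambda/n)^2}{n\lambda^2},\qquad
R_n^{(1)}\gtrsim\frac{N_\lambda}n+\frac{N_\lambda^{1-3/d}}n\frac{(N_\lambda/n)^2}{n\lambda^2}.
\end{equation}

We have $m_0^{-(d+3)/d}=m_0/n$, and $\lambda\le m_0/n$ implies $(n\lambda^2)^{-d/3}\ge m_0$. Hence the largest of the three terms of $\cE_d$ is at least $m_0/n$. We distinguish cases according to which term is largest. When $m\ge m_0$, one of the first two cases applies.

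\emph{Case 1: $\lambda$ is largest.} Then $\cE_d^2/(n\lambda^2)\le9/n\le\lambda$. Lemma \ref{lem:shrink} proves both theorems.

\emph{Case 2: $N_\lambda/n$ is largest.} Then $N_\lambda\ge m_0\ge n^{1/3}$, and \eqref{eq:low3} proves Theorem \ref{thm:fixed} with the exponent $3/d$. It also proves Theorem \ref{thm:abs} if $N_\lambda=\bar m$. If $N_\lambda<\bar m$, then $n\lambda^2=N_\lambda^{-3/d}$. The ratio of the second term in Theorem \ref{thm:abs} to the first is then at most $3\bar m^{1-3/d}N_\lambda^{1+3/d}/n^2\le3$, so \eqref{eq:low3} again suffices.

\emph{Case 3: $m^{-(d+3)/d}$ is largest and $m<m_0$.} For $D\in\{d-1,d\}$, take the grid system with the least $q$ such that $q^D\ge mL^2$. It satisfies $N\ge C_0mD\log N$, $N\approx m$, and $a^2\approx m^{-1-3/D}$. With $D=d$, Proposition \ref{prop:width}(a) gives $R_n\gtrsim\cE_d$. This suffices unless $n\lambda^2\le m^{-(d+3)/d}$, which we now assume. Then $\lambda\le n^{-1/2}$ and $N_\lambda=m$.

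Take $D=d-1$, so that $a^2\approx\cE_dm^{-3/(d(d-1))}$. If $a^2\ge NL^2/n$, Proposition \ref{prop:width}(b) gives $R_n\gtrsim a^4/(n\lambda^2)$. Otherwise $a^2\lesssim m/n$. This forces $m\gtrsim n^{(d-1)/(2d+1)}$, and so $m\ge n^{1/4}$. Then \eqref{eq:low3} gives $R_n\gtrsim m^{-3/d}a^4/(n\lambda^2)$. In both situations the claim follows, because
\[
\frac3d+\frac6{d(d-1)}\le\frac3{d-2}.\qedhere
\]
\end{proof}

\end{document}
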